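# A SHORT PROOF OF THE STEADY-STATE EQUATIONS OF THE HYPERSLAB PROJECTION ALGORITHM UNDER GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the two equations of Takahashi and Yamada for the steady-state mean-square error of the *hyperslab projection algorithm (HSPA)*. The hypotheses are theirs: independent white Gaussian noise, a Gaussian a priori error, convergent second moments, and an uncorrelation or separation assumption. A mild input condition that their argument uses tacitly is made explicit. The original derivation relies on the energy conservation relation, Price's theorem, and three Gaussian moment formulas. Here the decrease of the squared weight error is averaged as a whole, and both equations follow from a single integration by parts.

***Index Terms***— Adaptive filters, steady-state performance, hyperslab, set-membership filtering, soft thresholding

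## 1. INTRODUCTION

Set-theoretic adaptive filters update their weights only when the output error exceeds a tolerance. A basic example is the *hyperslab projection algorithm (HSPA)*, a relaxed form of the *set-membership normalized least mean square (SM-NLMS)* algorithm [1]. Under Gaussian and decoupling assumptions, Takahashi and Yamada [2] showed that its steady-state *mean-square error (MSE)* satisfies a scalar equation involving the error function. Their method is the *energy conservation* argument [3, 4], which also underlies later analyses of set-membership filters [5, 6].

In this paper, we reprove both theorems of [2], under the assumptions used there, for every stepsize in $(0,2)$ and every tolerance. The derivation in [2] splits the decrease of the squared weight error into a linear part and three nonlinear terms. It evaluates these separately, one of them by Price's theorem, and then recombines them. We avoid evaluating any of these terms. Given the output error, the conditional mean of the whole unnormalized decrease is zero within the tolerance and a product of two linear factors beyond it. One integration by parts of this product gives the steady-state equation with its terms already collected.

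The tools are classical. Direct squaring of the SM-NLMS update appears, for example, in [7]. Regressing one Gaussian variable on another is the usual proof of Bussgang's theorem [8, 9], and Gaussian integration by parts is familiar from Stein's lemma [10]. Our contribution is to arrange the calculation so that each tool is used only once. The proof invokes no result of the cited works.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\|\cdot\|$, $(\cdot)^t$, $\mathrm{tr}(\cdot)$, and $\mathrm E[\,\cdot\,]$ for the Euclidean norm, transpose, trace, and expectation. The absolute value of a zero-mean Gaussian variable of variance $s>0$ has the density $\varphi_s(x):=\sqrt{2/(\pi s)}\,\exp(-x^2/2s)$ on $x\ge0$. For $\rho\ge 0$,

$$
x\varphi_s(x)=-s\varphi_s'(x),\qquad p(s):=\int_\rho^\infty\varphi_s(x)\,dx=1-\mathrm{erf}\Big(\frac{\rho}{\sqrt{2s}}\Big)>0, \tag{1}
$$

where $\mathrm{erf}(x):=\frac{2}{\sqrt\pi}\int_0^x\exp(-t^2)\,dt$.

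### 2.2. Data Model and Algorithm

An unknown vector $\boldsymbol w^{\mathrm o}\in\mathbb R^N$ is observed through

$$
d_i=\boldsymbol u_i^t\boldsymbol w^{\mathrm o}+v_i,\qquad i=0,1,\dots,
$$

with nonzero random inputs $\boldsymbol u_i\in\mathbb R^N$ and noise $v_i\in\mathbb R$. For a tolerance $\rho\ge0$, define the clipping and soft-thresholding functions

$$
f_\rho(x):=\frac{|x+\rho|-|x-\rho|}{2},\qquad g_\rho(x):=x-f_\rho(x).
$$

The function $g_\rho$ is odd, vanishes on $[-\rho,\rho]$, and equals $x-\rho$ for $x>\rho$.

**Algorithm 1 (HSPA).** Fix $\boldsymbol w_0\in\mathbb R^N$ and $\mu\in(0,2)$. For $i=0,1,\dots$, set

$$
e_i:=d_i-\boldsymbol u_i^t\boldsymbol w_i,\qquad \boldsymbol w_{i+1}:=\boldsymbol w_i+\mu\,g_\rho(e_i)\frac{\boldsymbol u_i}{\|\boldsymbol u_i\|^2}. \tag{2}
$$

**Remark 1.** The step (2) is the relaxed projection onto the hyperslab $\{\boldsymbol w:|d_i-\boldsymbol u_i^t\boldsymbol w|\le\rho\}$. Taking $\rho=0$ gives NLMS, and taking $\mu=1$ gives SM-NLMS.

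## 3. STEADY-STATE PERFORMANCE ANALYSIS

Let $\widetilde{\boldsymbol w}_i:=\boldsymbol w^{\mathrm o}-\boldsymbol w_i$ be the weight error and $e_i^{\mathrm a}:=\boldsymbol u_i^t\widetilde{\boldsymbol w}_i$ the a priori error, so that $e_i=e_i^{\mathrm a}+v_i$. Put

$$
\xi_i:=\mathrm E|e_i|^2,\qquad m_i:=\mathrm E\big[\|\boldsymbol u_i\|^{-2}\big].
$$

The steady-state MSE is $\xi:=\lim_i\xi_i$, and the *excess MSE (EMSE)* is $\lim_i\mathrm E|e_i^{\mathrm a}|^2$.

**Table 1.** Hypotheses. Here $i_{\mathrm s}$ is a fixed time, and the expectations involved are understood to be finite.

| | |
|---|---|
| (a) | The noise is zero-mean and white, has variance $\sigma^2>0$, and is independent of the input process. |
| (b) | For $i\ge i_{\mathrm s}$, each $Y\in\{(e_i^{\mathrm a})^2,\ e_i^{\mathrm a}f_\rho(e_i),\ e_if_\rho(e_i),\ f_\rho^2(e_i)\}$ satisfies $\mathrm E[Y/\Vert\boldsymbol u_i\Vert^2]=m_i\,\mathrm E[Y]$. |
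| (c) | The noise is a Gaussian process. |
| (d) | For $i\ge i_{\mathrm s}$, the law of $e_i^{\mathrm a}$ is Gaussian with mean zero. |
| (e) | Both $\xi_i$ and $\mathrm E\Vert\widetilde{\boldsymbol w}_i\Vert^2$ have finite limits. |
| (f) | For $i\ge i_{\mathrm s}$, each $Y$ listed in (b) satisfies $\mathrm E[Y/\Vert\boldsymbol u_i\Vert^2]=\mathrm E[Y]/\mathrm E\Vert\boldsymbol u_i\Vert^2$. |

These are the assumptions (a)–(f) of [2].¹ We also require that $m_i$ not tend to zero. By Jensen's inequality, this holds for every input of bounded power. The condition is tacit in [2], where a term $\delta_i/m_i$ is discarded because $\delta_i\to0$. Section 4 shows that it cannot simply be omitted.

¹ *Positivity of $\sigma^2$ serves only to ensure $\xi>0$, without which the equations in the theorems are undefined.*

Subtract (2) from $\boldsymbol w^{\mathrm o}$ and take squared norms. This gives

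$$
\|\widetilde{\boldsymbol w}_i\|^2-\|\widetilde{\boldsymbol w}_{i+1}\|^2=\frac{\mu D_i}{\|\boldsymbol u_i\|^2},\qquad D_i:=g_\rho(e_i)\big(2e_i^{\mathrm a}-\mu g_\rho(e_i)\big),
$$

so (e) implies

$$
\mathrm E\big[D_i/\|\boldsymbol u_i\|^2\big]\to0. \tag{3}
$$

The vector $\boldsymbol w_i$ depends only on earlier inputs and noise samples. By (a) and (c), $v_i$ is therefore independent of $(\boldsymbol u_i,\boldsymbol w_i)$. In particular, $\xi_i=\mathrm E|e_i^{\mathrm a}|^2+\sigma^2$. Thus $\xi\ge\sigma^2$, and the EMSE is $\xi-\sigma^2$.

We now compute $\mathrm E[D_i]$ for $i\ge i_{\mathrm s}$, writing $s:=\xi_i$. By (d) and the independence just noted, $e_i^{\mathrm a}$ and $e_i$ are jointly Gaussian. The zero-mean variable $e_i^{\mathrm a}-(1-\sigma^2/s)e_i$ is uncorrelated with $e_i$, hence independent of it. So $\mathrm E[D_i]$ is unchanged if we replace $e_i^{\mathrm a}$ by $(1-\sigma^2/s)e_i$.

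After this replacement, $D_i$ is an even function of $e_i$ that vanishes on $[-\rho,\rho]$. With $\alpha:=2-\mu-2\sigma^2/s$, its value at $x>\rho$ is

$$
(x-\rho)(\alpha x+\mu\rho)=x\big[\alpha(x-\rho)+\mu\rho\big]-\mu\rho^2 .
$$

The bracket has slope $\alpha$ and equals $\mu\rho$ at $x=\rho$. Integrate against $\varphi_s$ over $(\rho,\infty)$, treating the first term by parts with (1):

$$
\mathrm E[D_i]=\mu\rho\,s\varphi_s(\rho)+(\alpha s-\mu\rho^2)\,p(s).
$$

In other words, $\mathrm E[D_i]=F(\xi_i)$, where $F$ is the continuous function on $(0,\infty)$ given by

$$
F(s):=\big[(2-\mu)s-2\sigma^2-\mu\rho^2\big]p(s)+\mu\rho\sqrt{\frac{2s}{\pi}}\exp\Big(-\frac{\rho^2}{2s}\Big). \tag{4}
$$

It remains to remove the factor $\|\boldsymbol u_i\|^{-2}$ from (3). Since $g_\rho(e_i)=e_i-f_\rho(e_i)$ and $e_i=e_i^{\mathrm a}+v_i$, we have

$$
D_i=X_i+2(1-\mu)e_i^{\mathrm a}v_i-\mu v_i^2,
$$

where $X_i:=(2-\mu)(e_i^{\mathrm a})^2-2e_i^{\mathrm a}f_\rho(e_i)+2\mu e_if_\rho(e_i)-\mu f_\rho^2(e_i)$. All that matters about $X_i$ is that it is a linear combination of the four variables in (b) and (f). By the independence of $v_i$,

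$$
\mathrm E\Big[\frac{D_i}{\|\boldsymbol u_i\|^2}\Big]=\mathrm E\Big[\frac{X_i}{\|\boldsymbol u_i\|^2}\Big]-\mu\sigma^2m_i,\qquad \mathrm E[X_i]=F(\xi_i)+\mu\sigma^2. \tag{5}
$$

The cross term is integrable under either (b) or (f), because $2|e_i^{\mathrm a}v_i|\le(e_i^{\mathrm a})^2+v_i^2$.

### 3.1. Uncorrelation Assumption

Under (b), the identities (5) give $\mathrm E[D_i/\|\boldsymbol u_i\|^2]=m_iF(\xi_i)$. This tends to zero by (3), while $F(\xi_i)\to F(\xi)$ and $m_i\not\to0$. Hence $F(\xi)=0$. Division by $(2-\mu)p(\xi)$ proves the first theorem.

**Theorem 1** ([2, Theorem 1])**.** *Suppose that* (a)–(e) *hold and that $m_i$ does not tend to zero. Then the steady-state MSE $\xi$ of Algorithm 1 satisfies $\xi\ge\sigma^2$ and*

$$
\xi=\frac{2\sigma^2+\mu\rho^2}{2-\mu}-\frac{\mu\rho}{2-\mu}\sqrt{\frac{2\xi}{\pi}}\;\frac{\exp\big(-\frac{\rho^2}{2\xi}\big)}{1-\mathrm{erf}\big(\frac{\rho}{\sqrt{2\xi}}\big)},
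$$

*and the EMSE equals $\xi-\sigma^2$.*

### 3.2. Separation Assumption

As in [2], let $\boldsymbol R:=\mathrm E[\boldsymbol u_i\boldsymbol u_i^t]$ and $C:=\mathrm{tr}(\boldsymbol R)\,m_i$ be independent of $i\ge i_{\mathrm s}$. Since $\mathrm E\|\boldsymbol u_i\|^2=\mathrm{tr}(\boldsymbol R)$, the assumption (f) and (5) give

$$
\mathrm{tr}(\boldsymbol R)\,\mathrm E\big[D_i/\|\boldsymbol u_i\|^2\big]=F(\xi_i)+\mu(1-C)\sigma^2 .
$$

By (3), $F(\xi)+\mu(1-C)\sigma^2=0$. The same division proves the second theorem.

**Theorem 2** ([2, Theorem 2])**.** *Suppose that* (a) *and* (c)–(f) *hold, with $\boldsymbol R$ and $C$ finite and independent of $i\ge i_{\mathrm s}$. Then the steady-state MSE $\xi$ of Algorithm 1 satisfies $\xi\ge\sigma^2$ and*

$$
\xi=\frac{2\sigma^2+\mu\rho^2}{2-\mu}-\frac{\mu}{2-\mu}\cdot\frac{(1-C)\sigma^2+\rho\sqrt{\frac{2\xi}{\pi}}\exp\big(-\frac{\rho^2}{2\xi}\big)}{1-\mathrm{erf}\big(\frac{\rho}{\sqrt{2\xi}}\big)},
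$$

*and the EMSE equals $\xi-\sigma^2$.*

**Remark 2.** For $\rho=0$, the two EMSEs are $\mu\sigma^2/(2-\mu)$ and $\mu C\sigma^2/(2-\mu)$. These are the classical NLMS expressions [3].

## 4. COMPARISON AND EXAMPLE

Table 2 compares Section 3 with the proof in [2] and with the shortest alternative we know. That alternative is to adapt the general scheme for error nonlinearities [4] to $g_\rho$, evaluating $\mathrm E[e_i^{\mathrm a}g_\rho(e_i)]$ and $\mathrm E[g_\rho^2(e_i)]$ separately. The later energy-conservation analyses [5, 6] are not tabulated, as we have not examined their full texts.

**Table 2.** Ingredients of the derivations.

| | Proof in [2] | Scheme of [4] | Section 3 |
|---|---|---|---|
| A posteriori error and energy conservation relation | used | used | not used |
| Price's theorem | used | used | not used |
| Nonlinear Gaussian expectations to evaluate | three | two | one |
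| Recombination of their closed forms | needed | needed | not needed |

The first saving is modest, since the energy conservation relation is a rearrangement of the squared update. The main saving is in the Gaussian calculation. One regression and one integration by parts are the usual cost of proving just the case of Price's theorem that [2] needs for one of its three moments. Applied to $D_i$, the same two steps give all of (4).

Finally, an exactly solvable case shows the role of the condition on $m_i$. Take $N=1$, $\mu=1$, $\rho=0$, white Gaussian noise, and the deterministic input $u_i=c^i$ with $c\ge1$. Then (2) gives

$$
\widetilde w_{i+1}=-c^{-i}v_i,\qquad e_{i+1}^{\mathrm a}=-c\,v_i .
$$

Thus (a)–(e) hold exactly with $i_{\mathrm s}=1$, and $\xi=(1+c^2)\sigma^2$. For $c=1$, this is the value $2\sigma^2$ of Theorem 1. For $c>1$, we have $m_i=c^{-2i}\to0$ and the equation of Theorem 1 fails. Every proof of that theorem must therefore use some restriction on the input beyond (a)–(e).

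## 5. CONCLUDING REMARKS

Both steady-state equations of Takahashi and Yamada follow from the single expectation (4), and their two decoupling assumptions enter only at the last step. As in [2], the Gaussian law of the a priori error, the decoupling assumptions, and the convergence of the second moments are hypotheses. We have not addressed the inputs for which they are good approximations; simulations bearing on that question are reported in [2].
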